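# Greedy Rank Learning in Hierarchical Tensor Factorization from Almost Every Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical tensor factorization is equivalent to a class of deep convolutional networks, and is believed to learn its rank incrementally. The existing argument rests on an unproven alignment inequality. We prove incremental learning without it. For every locally smooth loss with nonzero gradient at the origin, and almost every small initialization, exactly one local component per node escapes the origin. This yields exact hierarchical tensor rank minimization in a class of underdetermined problems. Afterwards, gradient flow follows a greedy path that adds one local component at a time, for as long as the plateaus it meets are nondegenerate. We determine the lengths of the plateaus and the transitions between them. Finally, we show that on binary trees these additions proceed from the leaves to the root, so local dependencies are learned before long-range ones.

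## 1 Introduction

Overparameterized neural networks often generalize without an explicit regularizer, and the usual explanation is that gradient descent itself prefers simple predictors. Factorization models allow this preference to be studied rigorously. Matrix factorization corresponds to linear networks, and tensor (CP) factorization to shallow non-linear ones. Hierarchical tensor factorization corresponds to deep non-linear convolutional networks (Cohen et al., 2016).

The main theorem of Razin, Maman and Cohen (2022) is a differential equation for the norms of the *local components* of a hierarchical tensor factorization. It suggests that they are learned one after another. Those authors showed that most local components stay small provided an alignment inequality holds throughout training, and left a proof of rank minimization open.

Little is proven even for CP factorization. Razin et al. (2021) obtain a rank one phase for the Huber loss, from a balanced initialization in which one component already dominates. Yarotsky et al. (2026) describe all phases, for the square loss with a fully observed diagonal target.

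We treat general losses, mode trees and widths, and assume neither alignment, balancedness nor a dominant component. Our starting point is that the model is multilinear. The polynomials driving its small weights are therefore harmonic, and their gradient flows preserve volume. This forces almost every initialization to escape the origin, with one local component per node. We then show that the unused weights keep an absolutely continuous distribution from one phase to the next. This excludes ties, and lets us follow the trajectory through any number of nondegenerate plateaus.

Section 2 fixes the model. Section 3 establishes greedy rank learning, and Section 4 shows that it proceeds bottom-up. Section 5 discusses related work and Section 6 summarizes. Full proofs are in Appendix A.

## 2 Preliminaries: Hierarchical Tensor Factorization

All norms are Euclidean. A *mode tree* $\mathcal T$ is a rooted tree with leaves $\{1\},\dots,\{N\}$, $N\ge2$, in which each interior node is the union of its children. We assume each interior node has at least two children.

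Each interior node $\nu$ has a width $R_\nu\ge1$. Write $Pa(\nu)$ for the parent of $\nu$, and set $R_{\{n\}}=D_n$ and $R_{Pa([N])}=1$. The weights are $\theta=(W^{(\nu)}\in\mathbb R^{R_\nu\times R_{Pa(\nu)}})_{\nu\in\mathcal T}$, and the *end tensor* is
$$\mathcal H(\theta)_{d_1,\dots,d_N}=\sum_{(r_\nu)}\ \prod_{\nu\in\mathcal T}W^{(\nu)}_{r_\nu,\,r_{Pa(\nu)}}.\tag{1}$$
The sum runs over $r_\nu\in[R_\nu]$ for interior $\nu$, with $r_{\{n\}}=d_n$ and $r_{Pa([N])}=1$.

The *local component* $(\nu,r)$ consists of row $r$ of $W^{(\nu)}$ and column $r$ of each child's matrix. Let $L_\nu$ be the number of these vectors, $\sigma_{\nu,r}$ the product of their norms, and $\theta_{\nu,r}$ the projection of $\theta$ onto their entries. Let $M$ be the number of weight matrices and $k=\min_\nu L_\nu\ge3$. A binary tree has $M=2N-1$ and $k=3$.

Each monomial in (1) contains one entry of each matrix. At each interior node $\nu$ it meets exactly one local component, in $L_\nu$ entries. CP factorization of order $N\ge3$ is the shallow tree with its root matrix deleted. It has the same two properties with $M=k=N$, and all our results include it.

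**Active sets.** An *active set* $A$ is a set of local components with at least one at each interior node. It is *minimal* if it has exactly one at each. Let
$$\Theta_A=\{\theta:\theta_{\nu,r}=0\text{ for all }(\nu,r)\notin A\}.$$
Given $A$, we write $\theta=y+x$ with $y\in\Theta_A$ and $x\perp\Theta_A$.

The *hierarchical tensor rank* of a tensor lists the ranks of its matricizations according to the non-root nodes. For $\mathcal H(y)$, the entry at a child of $\nu$ is at most the number of components of $A$ at $\nu$ (Razin et al., 2022, Lemma 1).

**Optimization.** Throughout, $\mathcal L\ge0$ is a loss with locally Lipschitz gradient and $\nabla\mathcal L(0)\neq0$. Let $\phi=\mathcal L\circ\mathcal H$. We study
$$\dot\theta_\alpha=-\nabla\phi(\theta_\alpha),\qquad \theta_\alpha(0)=\alpha U,\qquad \mathcal W_\alpha=\mathcal H(\theta_\alpha),$$
as $\alpha\downarrow0$. "Almost every $U$" refers to Lebesgue measure, so it covers Gaussian initialization. Constants may depend on $U$, the loss and the architecture, but not on $\alpha$.

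Razin et al. (2022) show that differences of squared norms within a local component are conserved (their Lemma 2). When these differences vanish, their Theorem 1 gives
$$\dot\sigma_{\nu,r}=L_\nu\,\sigma_{\nu,r}^{2-2/L_\nu}\,\langle-\nabla\mathcal L(\mathcal W),\mathcal C_{\nu,r}\rangle,\tag{2}$$
where $\sigma_{\nu,r}\mathcal C_{\nu,r}$ is the part of (1) with $r_\nu=r$. The inner product depends on the unknown trajectory, so (2) alone does not say how many components grow.

## 3 Analysis: Greedy Hierarchical Tensor Rank Learning

### 3.1 Informal Overview

Near the origin, gradient flow ascends the polynomial
$$f(\theta)=\langle-\nabla\mathcal L(0),\mathcal H(\theta)\rangle.$$
After time of order $\alpha^{-(M-2)}$, one local component per node becomes large, while all other weights remain $O(\alpha)$ (Section 3.2). If the resulting rank one model solves the problem, rank is minimized exactly (Section 3.3).

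Otherwise the loss reaches a plateau, on which the inactive components race to blow up. The winner joins the model after time of order $\alpha^{-(k-2)}$, and the process repeats (Section 3.4).

### 3.2 Escape of One Local Component per Node

**Definition 1.** A *peak* of a homogeneous polynomial $p$ is a critical point $u$ of $p$ on the unit sphere at which $p(u)>0$ and the spherical Hessian is negative semidefinite. It is *nondegenerate* if this Hessian is negative definite.

**Definition 2.** An *escape trajectory* is a nonzero gradient flow trajectory $\gamma:\mathbb R\to\Theta_A$, with $A$ minimal, such that as $t\to-\infty$ we have $\gamma\to0$ and $\liminf f(\gamma/\|\gamma\|)\ge f(u)$ for some peak $u$ of $f$.

The end tensors along an escape trajectory have rank one.

**Theorem 1.** *For almost every $U$ there are a minimal active set $A$ and $\tau_0\in(0,\infty)$ with the following properties. Fix any sufficiently small $\epsilon>0$, and let $t_1=t_1(\alpha)$ be the first time at which $\|\theta_\alpha\|=\epsilon$. As $\alpha\to0$:*

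1. *$\alpha^{M-2}t_1\to\tau_0$ and $\limsup\mathcal L(\mathcal W_\alpha(t_1))<\mathcal L(0)$.*
2. *For every $B>0$ there is $c>0$ such that $\|x\|=O(\alpha)$ from time $0$ until time $t_1+c\alpha^{-(k-2)}$, or until $\|\mathcal W_\alpha\|$ exceeds $B$ if that is earlier. Throughout this period $\sigma_{\nu,r}=O(\alpha^{L_\nu})$ for all $(\nu,r)\notin A$, and $\mathcal W_\alpha$ is within $O(\alpha^k)$ of hierarchical tensor rank at most $(1,\dots,1)$.*
3. *Every sequence $\alpha\to0$ has a subsequence along which $\theta_\alpha(t_1+\cdot)$ converges locally uniformly to an escape trajectory.*

*Proof sketch (proof in Appendix A.3).* Volume preservation forces almost every ascent trajectory of $f$ to blow up, and its direction converges to a peak. A peak cannot use two components at one node, since shifting mass between them would increase $f$. During the blow-up the other weights move only a finite distance. ∎

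The exponent $k-2$ cannot be improved, by Theorem 2 and Proposition 2 below.

### 3.3 Exact Hierarchical Tensor Rank Minimization

The next result is the hierarchical counterpart of the rank minimization theorem of Razin et al. (2021). It requires none of their conditions on the initialization, and concerns the limit at infinite time.

**Corollary 1.** *Suppose $\mathcal L$ is analytic and the end tensors of all escape trajectories converge to a global minimizer $\mathcal W^*$ of $\mathcal L$. Then for all widths and almost every $U$,*
$$\lim_{\alpha\to0}\lim_{t\to\infty}\mathcal W_\alpha(t)=\mathcal W^*.$$

The hypothesis can hold in heavily underdetermined problems.

**Proposition 1.** *Let $N$ be even and $\delta<1/4$. For $b\in[N/2]$, let $\Gamma_b$ be a linear map on $\mathbb R^{D_{2b-1}\times D_{2b}}$ satisfying*
$$|\langle\Gamma_bX,\Gamma_bY\rangle-\langle X,Y\rangle|\le\delta\|X\|\|Y\|$$
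*for all $X,Y$ of rank at most two. Let $\mathcal W^*$ have rank one, and let $\mathcal L(\mathcal W)=\frac12\|(\otimes_b\Gamma_b)(\mathcal W-\mathcal W^*)\|^2$. Then Corollary 1 applies, for every mode tree.*

*Proofs.* Deferred to Appendices A.4 and A.5. ∎

If all $D_n=D$, Gaussian maps with $O(D)$ outputs satisfy this condition with high probability (Candès and Plan, 2011). Thus $(CD)^{N/2}$ measurements suffice to recover all $D^N$ entries.

### 3.4 One Local Component at a Time

In this section $\mathcal L$ is $C^\infty$ and all peaks of $f$ are nondegenerate. The latter holds for almost every value of $\nabla\mathcal L(0)$ (Appendix A.2).

Let $y\in\Theta_A$ and $(\nu,r)\notin A$. Denote by $V_{\nu,r}$ the orthogonal complement of $\Theta_A$ in $\Theta_{A\cup\{(\nu,r)\}}$. The *gain* of $(\nu,r)$ at $y$ is the multilinear form
$$p_{\nu,r}(v)=\langle-\nabla\mathcal L(\mathcal H(y)),\ \mathcal H(y+v)-\mathcal H(y)\rangle,\qquad v\in V_{\nu,r}.$$
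We call $(\nu,r)$ a *candidate* if $L_\nu=k$ and $p_{\nu,r}\not\equiv0$.

**Definition 3.** The pair $(A,y)$ is *regular* if:

- $y$ is a Morse–Bott minimum of $\phi_A:=\phi|_{\Theta_A}$, meaning that the nearby critical points form a manifold with positive definite Hessian in its normal directions; and
- all peaks of the candidates' gains are nondegenerate.

**Definition 4.** A *greedy path* $(A_j,\gamma_j)_{j=1}^J$ is constructed as follows.

- Set $y_0=0$ and choose a peak $u$ of $f$. Let $A_1$ be the minimal active set with $u\in\Theta_{A_1}$, and let $\gamma_1$ be the gradient flow trajectory leaving $0$ in direction $u$.
- Suppose $\gamma_j(t)\to y_j$ as $t\to\infty$, where $(A_j,y_j)$ is regular and has a candidate. Choose a candidate $(\nu,r)$ and a peak $u$ of its gain. Set $A_{j+1}=A_j\cup\{(\nu,r)\}$, and let $\gamma_{j+1}$ be the trajectory in $\Theta_{A_{j+1}}$ leaving $y_j$ in direction $u$.
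- Otherwise stop, with $J=j$.

Lemmas 2 and 4 show that these objects exist, and that each trajectory is unique up to a time shift.

**Theorem 2.** *For almost every $U$ there are a greedy path, constants $\tau_0,\dots,\tau_{J-1}\in(0,\infty)$ and times $t_j=t_j(\alpha)$ such that the following hold as $\alpha\to0$, for every fixed $T>0$.*

1. *$\alpha^{M-2}t_1\to\tau_0$, and $\alpha^{k-2}(t_{j+1}-t_j)\to\tau_j$ for $1\le j<J$.*
2. *The weights converge uniformly, including during transitions:*
$$\sup_{0\le t\le t_J+T}\Big\|\theta_\alpha(t)-\sum_{j=1}^J\big(\gamma_j(t-t_j)-y_{j-1}\big)\Big\|\to0.$$
3. *On $[0,t_j+T]$, $\theta_\alpha$ is within $O(\alpha)$ of $\Theta_{A_j}$. Hence $\mathcal W_\alpha$ is within $O(\alpha^k)$ of a tensor whose hierarchical tensor rank is bounded by the component counts of $A_j$.*
4. *If $\mathcal L$ is analytic and $\gamma_J$ converges to a global minimizer of $\phi$, the supremum in part 2 may be taken over all $t\ge0$.*

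*Proof sketch (proof in Appendix A.6).* On a plateau the rescaled candidates decouple, and each ascends its own harmonic gain. Their blow-up times are almost surely finite and distinct, because the map from $U$ to the current inactive weights pulls null sets back to null sets. ∎

On a binary tree, the first plateau thus has length of order $\alpha^{-(2N-3)}$. Every later plateau between two steps of the path has length of order $\alpha^{-1}$, whatever the depth.

Regularity concerns only the loss landscape. We verify it along the entire path for a family of targets of arbitrary rank.

**Proposition 2.** *Let $\mathcal T$ be a perfect $P$-ary tree, and let $b$ range over the parents of leaves. Let $\mathcal L(\mathcal W)=\frac12\|\mathcal W-\mathcal W^*\|^2$, where*
$$\mathcal W^*=\otimes_b\mathcal D_b,\qquad \mathcal D_b=\sum_{i=1}^{n_b}\lambda_{b,i}E_{b,i},\qquad E_{b,i}=\otimes_{n\in b}\,e^{(n)}_i.$$
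*Here each family $(e_i^{(n)})_i$ is orthonormal, $1\le n_b\le R_b$, and $\lambda_{b,i}>0$. If $P=2$, assume the $\lambda_{b,i}$ are distinct for each $b$.*

*Then all peaks of $f$ are nondegenerate, and every greedy path ends at $\mathcal W^*$ after $1+\sum_b(n_b-1)$ steps. It uses $n_b$ components at $b$ and one at every other interior node, the fewest possible. In particular, Theorem 2 describes gradient flow for all time.*

*Proof.* Deferred to Appendix A.7. ∎

## 4 Local Dependencies Are Learned First

In the equivalent convolutional network, hierarchical tensor rank measures the dependence between input regions (Razin et al., 2022, Section 5). We now show that this rank grows in a definite order. No regularity assumption is needed.

Take $U$, $A$ and $t_1$ from Theorem 1. For a set $S$ of interior nodes, define
$$\rho_S^2=\sum_{\nu\in S}\ \sum_{r:(\nu,r)\notin A}\|\theta_{\nu,r}\|^2.$$

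**Theorem 3.** *Let $S,S'$ be disjoint sets of interior nodes, such that each node of $S$ has at most one neighbor (parent or child) outside $S\cup S'$. For every $B$ there are $c,C>0$ such that, for small $\alpha$, we have $\rho_S(t)\le C\alpha$ at every $t\ge t_1$ satisfying*
$$\sup_{[t_1,t]}\|\theta_\alpha\|\le B,\qquad t-t_1\le c\alpha^{-2(k-2)},\qquad\int_{t_1}^t\rho_{S'}^{k-1}\le c\alpha^{-(k-2)}.$$

*Proof sketch (proof in Appendix A.8).* At a node of $S$, the force on an inactive component is controlled by the velocity of the active one. The integral of that velocity grows at most like the square root of time. ∎

On a binary tree, take $S'=\{\nu\}$ and let $S$ be the strict ancestors of $\nu$. Fix $T$, and suppose the weights stay bounded up to time $t_1+T/\alpha$. In this window, no ancestor of $\nu$ acquires a second component until $\rho_{\{\nu\}}$ has exceeded $\sqrt{c/T}$, a level independent of $\alpha$.

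In particular, $\mathcal W_\alpha$ stays within $O(\alpha^3)$ of a product over the root's two children until *every* other interior node has begun to grow a second component.

## 5 Related Work

Equation (2) descends from Arora et al. (2019). Greedy low rank learning and limiting escape trajectories were developed for matrices by Li et al. (2021); see also Jacot et al. (2021). Complete limiting trajectories are known for diagonal linear networks (Pesme and Flammarion, 2023).

For CP factorization, Ge et al. (2021) analyze a modified flow on orthogonal targets. The closest result to Theorem 2 is that of Yarotsky et al. (2026), who order learning events by blow-up times. Their argument uses orthogonality of the target, which keeps the remaining clocks unchanged after each event. The staircase in the CP case of Proposition 2 is due to them. Theorem 2 allows deep trees, general losses, and learned components that move when a new one arrives.

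For homogeneous networks, Kumar and Haupt (2024) prove early directional convergence, leaving open the possibility of collapse to the origin. Kumar and Haupt (2025a) obtain the first escape trajectory, assuming the initialization is attracted to a nondegenerate peak. This is essentially our Lemma 4(ii) with $y$ absent. Theorem 1 needs no such assumption. Kumar and Haupt (2025b) study flows initialized near later saddles.

The picture of dormant units racing while active units minimize the loss is formulated for two-layer networks by Kunin et al. (2025), who prove it for diagonal linear networks. Theorem 2 establishes it for tensor models along regular paths. Our Lemma 2 adapts a familiar second-order argument from orthogonal tensor decomposition (see Anandkumar et al., 2014).

## 6 Summary

From almost every small initialization, hierarchical tensor factorization first learns a rank one tensor. Through regular plateaus it then adds one local component at a time, and on binary trees it does so bottom-up.

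Theorem 2 stops if a trajectory diverges, or reaches a plateau that is irregular or has no candidate. We do not prove that these events are rare, nor that the final rank is minimal for every loss. Escape from plateaus without candidates is governed by higher-order terms and remains open.

## A Deferred Proofs

### A.1 Additional Notation and Standard Facts

Positive constants $c,C$ may change between lines. We write $\asymp$ for equality up to such constants and $\nabla_{\mathbb S}$ for the spherical gradient. Derivatives of norms are understood almost everywhere. A map is *nonsingular* if preimages of null sets are null.

We use the following published results.

- **(F1)** Bounded gradient trajectories of an analytic function, on Euclidean space or a sphere, converge (Łojasiewicz, 1984).
- **(F2)** Local minimizers of an analytic function are Lyapunov stable under gradient flow (Absil and Kurdyka, 2006).
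- **(F3)** For a $C^1$ diffeomorphism of a manifold, the points converging to some fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).
- **(F4)** Suppose a smooth vector field has a manifold $E$ of equilibria, at each of which the linearization has $\operatorname{codim}E$ eigenvalues with negative real part. Then orbits starting near $E$ converge to points of $E$, and the limit is a $C^1$ function of the starting point (see Falconer, 1983).

Gradient flow exists for all positive times, since $\int\|\dot\theta\|^2\le\phi(\theta(0))$. By multilinearity, each $\|W^{(\nu)}\|^2$ has derivative $-2\langle\nabla\mathcal L(\mathcal W),\mathcal W\rangle$. Their differences are therefore conserved.

Fix an active set. A monomial in (1) that contains an entry of $x$ contains at least $k$ of them. On bounded sets, therefore,
$$\|\mathcal H(\theta)-\mathcal H(y)\|\le C\|x\|^k,\qquad\|\dot x\|\le C\|x\|^{k-1}\|\theta\|^{M-k}.\tag{3}$$
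In particular $\Theta_A$ is invariant. We also obtain a *freezing estimate*: if $\|x\|\le K\alpha$ and $\theta$ stays bounded, then over a period $\Delta\le c\alpha^{2-k}$, $x$ moves by at most $C\alpha^{k-1}\Delta$. Here $c,C$ depend on $K$ and the bound on $\theta$.

### A.2 Useful Lemmas

**Lemma 1.** *Let $p\not\equiv0$ be a homogeneous harmonic polynomial of degree $m\ge3$, for example a multilinear form. For almost every $\xi(0)$, the solution of $\dot\xi=\nabla p(\xi)$ blows up in finite time and $\xi/\|\xi\|$ converges to a peak. Each finite value of the blow-up time is attained on a null set.*

*Proof.* We have $\frac d{dt}\|\xi\|^2=2mp(\xi)$ and $\frac d{dt}p(\xi)=\|\nabla p\|^2$. Let $K$ be the set of points in the closed unit ball whose forward orbit stays in $\{p\le0\}$. It is compact, and the time-one map $\Psi$ sends it into itself.

Since $p$ is harmonic, $\Psi$ preserves volume. Thus $K\setminus\Psi(K)$ is null and $\int_K(p\circ\Psi-p)=0$. The integrand is positive off the null set $\{\nabla p=0\}$, so $K$ is null. By scaling, almost every orbit enters $\{p>0\}$.

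Write $\xi=sw$ with $\|w\|=1$. Then
$$\dot s=ms^{m-1}p(w),\qquad\dot w=s^{m-2}\nabla_{\mathbb S}p(w).$$
As $p(w)$ is nondecreasing and eventually positive, $s$ blows up in finite time.

In the clock $\int s^{m-2}dt$, the derivative of $\log s$ is bounded, so this clock tends to infinity. In that clock $w$ follows spherical gradient ascent, and so converges by (F1). By (F3), applied to the spherical time-one map, the limit is almost always a peak.

Finally, the blow-up time is homogeneous of degree $2-m$, so each finite level set meets each ray at most once. ∎

**Lemma 2.** *Every peak $u$ of $f$ lies in $\Theta_A$ for a minimal $A$.*

*Proof.* Fix $\nu$ and write $f=\sum_rf_r$, where $f_r$ collects the monomials with $r_\nu=r$. It has degree $L_\nu$ in $\theta_{\nu,r}$ and does not involve the other components at $\nu$.

Criticality gives $\nabla f(u)=\lambda u$ with $\lambda=Mf(u)>0$. Hence $L_\nu f_r(u)=\lambda\|u_{\nu,r}\|^2$. For $v=\sum_rc_ru_{\nu,r}$ it follows that
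$$\nabla^2f(u)[v,v]-\lambda\|v\|^2=(L_\nu-2)\lambda\|v\|^2.$$
If two of the $u_{\nu,r}$ were nonzero, we could choose $0\ne v\perp u$. The left side is then the spherical Hessian, and it would be positive. At least one $u_{\nu,r}$ is nonzero because $f(u)>0$. ∎

**Identifying peaks.** By (3), $f(y+x)-f(y)=O(\|x\|^3)$. So a peak of $f$ is nondegenerate exactly when it is nondegenerate for $f|_{\Theta_A}$.

For a multilinear form $p$, write its arguments as $\ell_ia_i$ with $\ell_i>0$ and $\|a_i\|=1$. Where $p>0$,
$$\log p=\sum_i\log\ell_i+\log p(a_1,\dots,a_m).$$
On the sphere, the first term has a single critical point, which is a nondegenerate maximum. Peaks and their nondegeneracy can therefore be read off the second term, on a product of spheres.

For $f|_{\Theta_A}$ the relevant function is $\pm\langle\nabla\mathcal L(0),\otimes_na_n\rangle$. This is a height function on an immersed manifold, so by Sard's theorem it is Morse for almost every $\nabla\mathcal L(0)$.

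**Lemma 3.** *Let $y^*$ be a Morse–Bott minimum of a smooth function $\psi_0$. By the Morse–Bott lemma, write $\psi_0=\psi_0(y^*)+\frac12\|g\|^2$ with $g$ a smooth submersion. In a neighborhood of $y^*$:*

*(i) If $\dot y=-\nabla\psi_0(y)+e$, then*
$$\|y(t)-y^*\|+\int_{t_0}^t\|g(y)\|\le C\Big(\|y(t_0)-y^*\|+\int_{t_0}^t\|e\|\Big).$$

*(ii) $\langle\nabla\psi_0(y)-\nabla\psi_0(\tilde y),y-\tilde y\rangle\ge-C(\|g(y)\|+\|g(\tilde y)\|)\|y-\tilde y\|^2$.*

*Proof.* Since $\nabla\psi_0=Dg^\top g$ and $DgDg^\top\succeq cI$, we have $\frac d{dt}\|g\|\le-c\|g\|+C\|e\|$. Integrating this and using $\|\dot y\|\le C\|g\|+\|e\|$ gives (i).

For (ii), convexity of the squared norm and Taylor's theorem give
$$\psi_0(\tilde y)-\psi_0(y)\ge\langle g(y),g(\tilde y)-g(y)\rangle\ge\langle\nabla\psi_0(y),\tilde y-y\rangle-C\|g(y)\|\|\tilde y-y\|^2.$$
Add the same inequality with $y$ and $\tilde y$ exchanged. ∎

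**Lemma 4.** *Keep the setting of Lemma 3, where $y$ may be absent. Write $v=sw$ with $\|w\|=1$, and let*
$$\psi(y,v)=\psi_0(y)-s^mF(y,w,s),$$
*with $m\ge3$ and $F$ smooth. Suppose $p(v)=s^mF(y^*,w,0)$ is a polynomial with a nondegenerate peak $u$.*

*(i) Given $C_0$, the following holds for all small $\epsilon$. Let a curve satisfy*
$$\|\dot y+\nabla\psi_0(y)\|\le C_0s^m,\qquad\|\dot v-\nabla p(v)\|\le C_0(\|y-y^*\|+s)s^{m-1}.\tag{4}$$
*Suppose the initial values $\eta$ of $\|y-y^*\|$, $s_0>0$ of $s$, and that of $\|w-u\|$ are all below $\epsilon$. Then until $s=\epsilon$,*
$$\dot s\asymp s^{m-1},\qquad\|y-y^*\|+\int\|g(y)\|\,dt\le C(\eta+s^2),\qquad\|w-u\|\le\epsilon(s_0/s)^c+C(\eta+s).\tag{5}$$

*(ii) Up to a time shift, exactly one gradient flow trajectory of $\psi$ has $(y,w,s)\to(y^*,u,0)$ as $t\to-\infty$. It is a limit of shifted trajectories started at $(y^*,s_0u)$ with $s_0\downarrow0$.*

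This is the meaning of "leaving $y^*$ in direction $u$".

*Proof.* (i) In a small fixed neighborhood of $(y^*,u,0)$, (4) gives $\dot s\asymp s^{m-1}$. Hence $\int s^mdt\le Cs^2$, and Lemma 3(i) gives the second bound.

Nondegeneracy gives $\langle\nabla_{\mathbb S}p(w),w-u\rangle\le-c\|w-u\|^2$, so
$$s\frac d{ds}\|w-u\|\le-c\|w-u\|+C(\eta+s).$$
Integration gives the third bound. For small $\epsilon$, these bounds keep the curve inside the neighborhood.

(ii) Gradient flow of $\psi$ satisfies (4). Start it at $(y^*,s_0u)$ and shift time so that $s(0)=\epsilon$. As $s_0\to0$ the starting times tend to $-\infty$. By (5), any subsequential limit has the required behavior.

For uniqueness, put $h=mF+s\partial_sF$, which is positive near $(y^*,u,0)$. With $s$ as the independent variable,
$$y'=-s^{1-m}\frac{\nabla\psi_0(y)}h+s\frac{\nabla_yF}h,\qquad w'=\frac1s\,\frac{\nabla_wF}h.$$
Compare two solutions at equal $s$, and let $d_y=\|y-\tilde y\|$ and $d_w=\|w-\tilde w\|$. Lemma 3(ii) and the bound $\|\nabla\psi_0\|\le C\|g\|$ give
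$$d_y'\le C\beta\,(d_y+d_w),\qquad\beta=s+s^{1-m}(\|g(y)\|+\|g(\tilde y)\|).$$
Applying (5) from starting times tending to $-\infty$ shows that $\beta$ is integrable at $s=0$.

The $w$-derivative of $\nabla_wF/h$ is negative definite at $(y^*,u,0)$, so $sd_w'\le-cd_w+Cd_y$ for small $s$. As $d_w$ is bounded, this yields $d_w(s)\le C\sup_{(0,s]}d_y$. Since $d_y(0+)=0$,
$$\sup_{(0,s]}d_y\le C\Big(\int_0^s\beta\Big)\sup_{(0,s]}d_y.$$
Thus $d_y=d_w=0$ for small $s$. ∎

Lemma 4 applies at the origin with $m=M$, since $\phi(sw)=\mathcal L(s^M\mathcal H(w))$. It applies to a candidate at a regular pair with $m=k$, since for $w\in V_{\nu,r}$,
$$\mathcal H(y+sw)=\mathcal H(y)+s^k\big(\mathcal H(y+w)-\mathcal H(y)\big).$$

### A.3 Proof of Theorem 1

Rank one tensors span the tensor space, so $f\not\equiv0$. Let $\dot\xi=\nabla f(\xi)$ with $\xi(0)=U$. By Lemmas 1 and 2, for almost every $U$ this solution blows up at a time $\tau_0$, in the direction of a peak $u\in\Theta_A$ with $A$ minimal.

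Write $\theta=sw$ with $\|w\|=1$. For $s\le1$ we have $\dot\theta=\nabla f(\theta)+O(s^{2M-1})$. Consequently
$$\alpha^{-1}\theta_\alpha(\alpha^{2-M}\tau)\to\xi(\tau)\quad\text{locally uniformly on }[0,\tau_0).\tag{6}$$

**Growth to size $\epsilon$.** In the region where $f(w)\ge f(u)/2$ and $s$ is small, the same expansion and (3) give
$$\dot s\asymp s^{M-1},\qquad\frac{df(w)}{ds}\ge-C_1s^{M-1},\qquad\Big\|\frac{dx}{ds}\Big\|\le C_1\frac{\|x\|^2}{s^2}.\tag{7}$$
Take $\epsilon$ small enough that (7) holds for $s\le\epsilon$ and $C_1\epsilon^M<f(u)/4$.

Choose $\tau<\tau_0$ so that $\xi(\tau)$ satisfies $f(w)>3f(u)/4$ and $\|x\|<s/(4C_1)$. By (6), so does $\theta_\alpha(\alpha^{2-M}\tau)$, whose norm is some $s_0\asymp\alpha$. By (7), the trajectory remains in the region until $s=\epsilon$.

Put $X=s_0/(4C_1)$. While $\|x\|\le2X$, the total variation of $x$ is at most $4C_1X^2/s_0=X$. Hence $\|x\|<2X$ up to time $t_1$. Together with (6), this gives $\|x\|=O(\alpha)$ on $[0,t_1]$.

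Now let $\tau'\in(\tau,\tau_0)$. By (7), the time from $\alpha^{2-M}\tau'$ to $t_1$ is at most $C(\alpha\|\xi(\tau')\|)^{2-M}$. During it, $x/\alpha$ moves by at most $C/\|\xi(\tau')\|$. Letting $\alpha\to0$ and then $\tau'\uparrow\tau_0$ gives
$$\alpha^{M-2}t_1\to\tau_0,\qquad x(t_1)/\alpha\to z_1(U):=\lim_{\tau'\uparrow\tau_0}x(\xi(\tau')).\tag{8}$$
The last limit exists because the same estimate shows that $x(\xi(\tau'))$ is Cauchy. Also,
$$\phi(\theta_\alpha(t_1))\le\mathcal L(0)-\epsilon^Mf(u)/2+O(\epsilon^{2M}).$$
This proves part 1.

**After time $t_1$.** Choose $B'>\epsilon$ with $(B'/\sqrt M)^M>B$. While $\|\theta\|\le B'$, the freezing estimate keeps $x=O(\alpha)$ for a period $c\alpha^{2-k}$.

Since $A$ is minimal, $\|\mathcal H(y)\|$ is the product of the norms of the $M$ matrices of $y$. Their squared norms differ by $O(\alpha^2)$. If $\|\theta\|$ reached $B'$ in this period, we would therefore have $\|\mathcal W_\alpha\|=(B'/\sqrt M)^M+o(1)>B$. With (3), this proves part 2.

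**Limits.** Pass to a subsequence along which $\theta_\alpha(t_1)$ converges. The limit lies in $\Theta_A$, and the shifted trajectories converge locally uniformly to the trajectory through it. Apply (7) from time $\alpha^{2-M}\tau'$ and let $\tau'\uparrow\tau_0$. At negative times, the limit trajectory then satisfies $\dot s\asymp s^{M-1}$ and $f(w)\ge f(u)-C_1s^M$. It is an escape trajectory, proving part 3. ∎

### A.4 Proof of Corollary 1

Along an escape trajectory $\gamma$ all weight matrices have equal norms, so $\|\mathcal H(\gamma)\|=(\|\gamma\|/\sqrt M)^M$. Thus $\gamma$ is bounded. By (F1) it converges to some $y^*$ with $\mathcal H(y^*)=\mathcal W^*$, and by (F2) this point is stable in the full weight space.

Take a subsequence as in Theorem 1(3), and any bounded neighborhood of the corresponding $y^*$. For small $\alpha$, the trajectory $\theta_\alpha$ eventually remains in that neighborhood, and it converges by (F1). Every sequence $\alpha\to0$ has such a subsequence, which proves the claim. ∎

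### A.5 Proof of Proposition 1

Write $\mathcal W^*=\lambda^*\otimes_bY_b$ with $\lambda^*>0$. Along an escape trajectory write $\mathcal W=\lambda\otimes_bX_b$. Here $X_b,Y_b$ are rank one matrices of unit norm.

The loss stays below $\mathcal L(0)$. Hence $\lambda$ is bounded, and the trajectory converges to a nonzero critical point. For the same reason, we may choose signs so that $\lambda$ and all $\langle\Gamma_bX_b,\Gamma_bY_b\rangle$ stay positive.

By Appendix A.2, a peak of $f$ selects a top singular pair of each $\Gamma_b^*\Gamma_bY_b$. It therefore maximizes $f$ on the unit sphere of $\Theta_A$. So as $t\to-\infty$, each $\langle\Gamma_bX_b,\Gamma_bY_b\rangle$ tends to its maximum, which is at least $1-\delta$.

Fix $b$ and drop it from the notation. Then $\chi=\langle X,Y\rangle$ satisfies $\liminf_{t\to-\infty}\chi\ge1-2\delta>1/2$.

As a function of $X$, the loss is $\kappa\big(\frac\mu2\|\Gamma X\|^2-\langle\Gamma X,\Gamma Y\rangle\big)+\mathcal L(0)$, where $\kappa,\mu>0$ depend on the other variables. Put $\Delta=Y-\mu X$. Having loss below $\mathcal L(0)$ means $\|\Gamma\Delta\|<\|\Gamma Y\|$, so $\|\Delta\|<2$.

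Let $\Pi$ project onto the tangent space at $X$ of the unit-norm rank one matrices. Its range consists of matrices of rank at most two. If $\chi_1,\chi_2$ are the correlations of the left and right factors of $X$ and $Y$, then
$$\|\Pi Y\|^2=\chi_1^2+\chi_2^2-2\chi^2\ge2\chi(1-\chi).$$
The two leaf vectors have equal norms, so $\dot X$ is a positive multiple of $\Pi\Gamma^*\Gamma\Delta$. At $\chi=1/2$,
$$\langle\Gamma\Pi Y,\Gamma\Delta\rangle\ge\|\Pi Y\|(\|\Pi Y\|-2\delta)>0.$$
Thus $\chi\ge1/2$ at all times.

At the limit, split $\Delta=\Delta_\parallel+\Delta_\perp$ along the tangent space at $X$ of all rank one matrices. Criticality gives $\langle\Gamma\Delta,\Gamma\Delta_\parallel\rangle=0$, so $\|\Delta_\parallel\|\le\delta\|\Delta\|$. Moreover,
$$\|\Delta_\perp\|^2=(1-\chi_1^2)(1-\chi_2^2)\le(1-\chi)^2\le\|\Pi Y\|^2\le\|\Delta_\parallel\|^2.$$
Hence $\|\Delta\|^2\le2\delta^2\|\Delta\|^2$, so $\Delta=0$. This gives $X_b=Y_b$ for every $b$, and then $\lambda/\lambda^*=\mu=1$. ∎

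### A.6 Proof of Theorem 2

We construct the path inductively. With $x$ taken relative to $A_j$, we prove for almost every $U$ whose path has a $j$th step:

- **(a)** $\theta_\alpha(t_j+\cdot)\to\gamma_j$ locally uniformly.
- **(b)** $x=O(\alpha)$ on $[0,t_j]$, and $x(t_j)/\alpha$ converges to some $z_j(U)$.
- **(c)** On the set of $U$ sharing the same first $j$ steps, $z_j$ is nonsingular.

Nondegenerate peaks are isolated, so there are only countably many choices of the first $j$ steps. We may discard a null set for each.

**First step.** Take $u$, $A_1=A$ and $t_1$ from Appendix A.3, which proves (b). Apply Lemma 4(i) from time $\alpha^{2-M}\tau$, with $\tau$ close to $\tau_0$. Every subsequential limit of $\theta_\alpha(t_1+\cdot)$ leaves $0$ in direction $u$ and first reaches norm $\epsilon$ at time $0$. Lemma 4(ii) then gives (a).

For (c), use the coordinates $\varrho=1/\|y\|$, $w=\varrho y$ and $x$. After multiplication by $\varrho^{M-2}$, the vector field $\nabla f$ becomes
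$$\varrho'=-\varrho\langle w,\nabla_yf\rangle,\qquad w'=(I-ww^\top)\nabla_yf,\qquad x'=\varrho^{-1}\nabla_xf,$$
with gradients evaluated at $w+\varrho x$. Since $\nabla_xf$ vanishes to second order in $x$, this field is polynomial and $x'=O(\varrho)$.

The set $E=\{\varrho=0,\ w=u\}$ consists of equilibria. The transverse eigenvalues are $-Mf(u)$ and those of the spherical Hessian of $f|_{\Theta_{A_1}}$ at $u$, and all are negative. By (F4), the limit map is a $C^1$ retraction onto $E$, hence a submersion near $E$.

By (8), the orbit of $U$ converges to $(0,u,z_1(U))$. So near $U$, the map $z_1$ is a finite-time flow followed by a submersion. This proves (c).

**The race.** Suppose $(A_j,y_j)$ is regular and has a candidate. A monomial with inactive indices at two different nodes has degree at least $2k-1$ in $x$. Therefore
$$\dot y=-\nabla\phi_{A_j}(y)+O(\|x\|^k),\qquad\dot x=\nabla Q_y(x)+O(\|x\|^k),\tag{9}$$
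where $Q_y$ is the sum of the gains at $y$ of the inactive components with $L_\nu=k$. These gains act on the mutually orthogonal spaces $V_{\nu,r}$.

Consider $\zeta'=\nabla Q_{y_j}(\zeta)$ with $\zeta(0)=z_j$. Each candidate evolves separately, and all other coordinates are constant. By Lemma 1, Fubini's theorem and (c), for almost every $U$ the candidates have finite, distinct blow-up times.

Let $\tau_j$ be the smallest of these times. Its candidate $(\nu,r)$ and limiting peak $u$ define step $j+1$. Write $x=v+\hat x$ with $v\in V_{\nu,r}$ and $\hat x\perp\Theta_{A_{j+1}}$. Let $z_{j+1}$ be the $\hat x$-part of $\zeta$ at time $\tau_j$.

For a fixed initial value of $v$, the time $\tau_j$ is fixed, and $z_{j+1}$ depends diffeomorphically on the initial value of $\hat x$. By Fubini's theorem $z_j\mapsto z_{j+1}$ is nonsingular. This proves (c) for $j+1$.

**The plateau.** Choose $T_\alpha\to\infty$ so slowly that $T_\alpha=o(\alpha^{2-k})$ and the convergence in (a) is uniform on $[0,T_\alpha]$. At time $t_j+T_\alpha$ we have $y\to y_j$. The freezing estimate gives $x/\alpha\to z_j$ at that time.

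Fix $\tau<\tau_j$ and consider the next period of length $\tau\alpha^{2-k}$. While $x/\alpha$ is bounded, (9) and Lemma 3(i) give $\|y-y_j\|\le o(1)+O(\alpha^2)$. In rescaled time, $x/\alpha$ then solves the equation for $\zeta$ up to an $o(1)$ error. By Grönwall's inequality it stays bounded and converges to $\zeta$ uniformly on $[0,\tau]$.

**The exit.** At the end of this period, $s=\|v\|$ equals $\alpha(K_\tau+o(1))$, where $K_\tau\to\infty$ as $\tau\uparrow\tau_j$. Meanwhile $\|\hat x\|\le C_2\alpha$, with $C_2$ independent of $\tau$.

As long as $\|\hat x\|\le s$, (9) implies (4) with $m=k$ and $C_0$ independent of $\tau$. Fix $\epsilon$ as in Lemma 4(i), and take $\tau$ close enough to $\tau_j$ for that lemma to apply. Then $s$ increases to $\epsilon$ within time $C(\alpha K_\tau)^{2-k}$.

By the freezing estimate for $A_{j+1}$, $\hat x/\alpha$ moves by $O(K_\tau^{2-k})$ during this time. So for large $K_\tau$, the condition $\|\hat x\|\le s$ persists.

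Let $t_{j+1}$ be the time at which $s$ reaches $\epsilon$. Letting $\alpha\to0$ and then $\tau\uparrow\tau_j$ proves (b) for $j+1$, and shows that $\alpha^{k-2}(t_{j+1}-t_j)\to\tau_j$.

In (5), both $\eta$ and $s_0$ tend to zero. Every subsequential limit of $\theta_\alpha(t_{j+1}+\cdot)$ therefore lies in $\Theta_{A_{j+1}}$ and leaves $y_j$ in direction $u$. Lemma 4(ii) proves (a), completing the induction.

**Conclusion.** Part 1 has been shown. Part 3 follows from (a), (b) and (3).

For part 2, (a) handles each window $[t_j-T',t_j+T']$. The plateau and exit estimates give
$$\lim_{T'\to\infty}\limsup_{\alpha\to0}\ \sup_{[t_j+T',\,t_{j+1}-T']}\|\theta_\alpha-y_j\|=0.$$
By (6) and (7), the same holds on $[0,t_1-T']$ with $y_0=0$. The sum in part 2 has the same limits on these intervals, which proves part 2. Part 4 follows from part 2 and (F2). ∎

### A.7 Proof of Proposition 2

**Peaks.** Consider the form $\sum_i\lambda_i\prod_{n\in b}\langle v_n,e_i^{(n)}\rangle$. We claim its peaks are nondegenerate and have every $v_n$ parallel to $e_i^{(n)}$ for a single $i$.

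For $P=2$, the peaks are the top singular pairs, and they are nondegenerate because the $\lambda_i$ are distinct. For $P\ge3$, group the coordinates by $i$. Ungrouped coordinates vanish by criticality, and the proof of Lemma 2 leaves a single group. The other terms vanish there to third order, which gives nondegeneracy.

By Appendix A.2, the peaks of $f$ are thus nondegenerate and select one index at each $b$.

For $I\subset[n_b]$, put $\mathcal D_{b,I}=\sum_{i\in I}\lambda_{b,i}E_{b,i}$. We prove the following by induction on $j$.

- $A_j$ has one component at each interior node that is not a parent of leaves.
- Its components at $b$ correspond to a set $I_b$, which indexes the largest coefficients if $P=2$.
- At $y_j$, the leaf vectors of component $i$ are parallel to the $e_i^{(n)}$, and $\mathcal H(y_j)=\otimes_b\mathcal D_{b,I_b}$.

**Convergence.** The parallelism conditions define an invariant subspace. By the limit description in Lemma 4(ii), it contains $\gamma_j$. There $\mathcal W=\beta\otimes_bX_b$, where $X_b=\sum_{i\in I_b}\mu_{b,i}E_{b,i}$ is formed by the components at $b$, and $\beta$ is the product of the remaining weights.

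By conservation, the vectors within each component have equal norms, as do all weight matrices. Orthogonality then gives $\|\mathcal W\|\ge c\|\gamma_j\|^M$. So $\gamma_j$ is bounded, and converges by (F1). As in (2),
$$\dot\mu_{b,i}=k|\mu_{b,i}|^{2-2/k}(\kappa_b\lambda_{b,i}-\kappa_b'\mu_{b,i}),$$
where $\kappa_b=\beta\prod_{b'\ne b}\langle\mathcal D_{b'},X_{b'}\rangle$ and $\kappa_b'=\beta^2\prod_{b'\ne b}\|X_{b'}\|^2$.

Since the loss is below $\mathcal L(0)$, $\kappa_b$ is nonzero along $\gamma_j$ and at its limit. Near $t=-\infty$, each $\mu_{b,i}$ has the sign of $\kappa_b$. This follows from criticality for old components and from positivity of the peak for new ones.

The equation prevents $\mu_{b,i}$ from reaching or tending to zero. At the limit, $X_b$ is therefore proportional to $\mathcal D_{b,I_b}$. Criticality gives $\langle\mathcal W^*-\mathcal W,\mathcal W\rangle=0$, which fixes the scale: $\mathcal H(y_j)=\otimes_b\mathcal D_{b,I_b}$.

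**Morse–Bott property.** Near $y_j$ in all of $\Theta_{A_j}$, the weights at $b$ map submersively onto a manifold of sums $X_b$ of $|I_b|$ rank one terms. For $P=2$ this is the manifold of matrices of fixed rank. For $P\ge3$ it is a manifold because the tangent spaces of the terms are mutually orthogonal.

Among such sums, $\mathcal D_{b,I_b}$ is a nondegenerate local minimizer of $\|X-\mathcal D_b\|^2$. For $P=2$ this follows from the singular value gap. For $P\ge3$, the residual is orthogonal to the first and second derivatives of the parametrization.

Optimizing over scale, the direction of $\mathcal D_{b,I_b}$ is a nondegenerate local maximizer of $|\cos\angle(X,\mathcal D_b)|$. With $\omega=\|\mathcal W\|$, the loss near $y_j$ equals
$$\tfrac12\|\mathcal W^*\|^2-\omega\|\mathcal W^*\|\prod_b|\cos\angle(X_b,\mathcal D_b)|+\tfrac12\omega^2.$$
This has a nondegenerate minimum in $\omega$ and the directions of the $X_b$. These variables depend submersively on the weights, so $y_j$ is a Morse–Bott minimum.

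**Candidates.** At a parent of leaves $b$, the gain is a nonzero multiple of
$$v_0\,\langle\mathcal D_b-\mathcal D_{b,I_b},\ \otimes_{n\in b}v_n\rangle,$$
where the scalar weight $v_0$ is absent in the CP case. A new component at any other node keeps the end tensor in $\otimes_b\operatorname{span}\{E_{b,i}:i\in I_b\}$. This space is orthogonal to the residual, so that gain vanishes.

Hence $(A_j,y_j)$ is regular, and the next step adds one missing index to one $I_b$. This closes the induction, and the path stops exactly when every $I_b=[n_b]$. No representation uses fewer components, since the matricization of $\mathcal W^*$ at a leaf of $b$ has rank $n_b$. ∎

### A.8 Proof of Theorem 3

Relabel so that $A$ contains component $1$ at every interior node. Put $G=-\nabla\mathcal L(\mathcal W_\alpha)$ and $e=\rho_S^{k-1}+\rho_{S'}^{k-1}$. Constants may depend on $B$.

Fix $\nu\in S$. Call its neighbor outside $S\cup S'$ *exceptional*, choosing any neighbor if there is none. In component $(\nu,r)$, let $w_r$ be the weight vector facing that neighbor. Let $\pi_r$ be the product of the first entries of the other weight vectors.

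Call a monomial *plain* if all non-exceptional neighbors of $\nu$ have index $1$. The plain monomials with $r_\nu=r$ contribute $\pi_r\langle q,w_r\rangle$ to $\langle G,\mathcal H\rangle$, where $q$ is a bounded vector independent of $r$.

Any other monomial contains, besides its $L_\nu$ entries at $\nu$, at least $k-1$ entries of an inactive component at a node of $S\cup S'$. Their product is $O(e)$. Hence
$$\|\dot w_1-\pi_1q\|\le Ce,\qquad\|\mathcal W_\alpha\|\le C(|\pi_1|+e).$$
By Euler's identity we also have, for $r\ne1$,
$$\frac d{dt}\|\theta_{\nu,r}\|^2\le C\rho_S^k(\|q\|+e).$$

By Theorem 1(1) and monotonicity of the loss, $\|\mathcal W_\alpha\|$ is bounded below by a positive constant after $t_1$. Therefore
$$\|q\|\le C\|q\|(|\pi_1|+e)\le C(\|\dot\theta\|+e).$$
Summing over $\nu\in S$ and $r\ne1$ gives
$$\dot\rho_S\le C\rho_S^{k-1}\big(\|\dot\theta\|+\rho_S^{k-1}+\rho_{S'}^{k-1}\big).$$

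By Theorem 1, $\rho_S(t_1)\le K\alpha$ for some $K>0$. The Cauchy–Schwarz inequality gives $\int_{t_1}^t\|\dot\theta\|\le\sqrt{\mathcal L(0)(t-t_1)}$. So while $\rho_S\le2K\alpha$, the hypotheses bound its total increase by
$$C(2K\alpha)^{k-1}\Big(\sqrt{c\,\mathcal L(0)}\,\alpha^{2-k}+c(2K)^{k-1}\alpha^{3-k}+c\,\alpha^{2-k}\Big).$$
For sufficiently small $c$ and $\alpha\le1$, this is less than $K\alpha$. Hence $\rho_S$ never reaches $2K\alpha$. ∎
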